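\documentclass[12pt]{article}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tb}{\bar{\mathcal{T}}_*}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\perc}{\mathsf{P}}
\newcommand{\ugwt}{\mathsf{UGWT}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\vd}{\vec{d}}
\newcommand{\vmn}{\vec{m}^{(n)}}
\newcommand{\vun}{\vec{u}^{(n)}}
\newcommand{\oS}{\overline{\Sigma}}
\newcommand{\uS}{\underline{\Sigma}}
\allowdisplaybreaks

\title{An Area Theorem for the Entropy of Stochastic Processes on Marked Rooted Trees}
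\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy rate of a time series is obtained by predicting one symbol from the earlier ones. We ask whether the marked BC entropy \cite{BC,DA} is obtained in the same way, by revealing edges in random order and predicting each one from the two components that it joins. We answer this for all unimodular trees with finite mark sets and finite positive mean degree. Edge percolation with parameter $p$ gives a curve $\Phi(p)$ that measures the gain from such a prediction. If $\Phi(p)=\infty$ for some $p<1$, the entropy is $-\infty$. Otherwise, the entropy falls short of its maximum by the area under $\Phi$ plus a sum of jumps, which can only sit at discontinuities of $\Phi$. There are no jumps for unimodular Galton--Watson trees with memory one. For suitable marked trees with memory two and bounded degrees, the jumps carry all but an arbitrarily small fraction of the shortfall. In particular, the entropy can be finite and discontinuous in $p$.

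The method also gives a logarithmic Sobolev inequality, and shows that the entropy is nondecreasing along thinned superpositions of independent copies, in analogy with its monotonicity in the central limit theorem. It rests on a variational formula, which in addition closes a gap in the proof that the entropy exists when the degrees have heavy tails.
\end{abstract}

\section{Preliminaries and Notation}
\label{sec:prelim}

We write $\law(Y)$ for the law of $Y$, $H$ for Shannon entropy, $D$ for relative entropy, and $I(\,\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, all in natural units. We freely use the chain rule, data processing, the convexity and lower semicontinuity of $D$, and its convergence along increasing $\sigma$--fields. For a measure $\lambda$ on a finite set, $\Po(\lambda)$ is the law of the Poisson counting measure with intensity $\lambda$.

\subsection{Marked Rooted Trees}

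Our setting is that of Delgosha and Anantharam \cite{DA}. Graphs are simple and locally finite. A vertex $v$ has a mark $\tau(v)$ in a finite set $\Theta$. An edge $uv$ has two marks in a finite set $\Xi$, namely $\xi(u,v)$ towards $v$ and $\xi(v,u)$ towards $u$. Let $\Tb$ be the space of isomorphism classes of rooted marked trees, with the local topology. The root is called $o$. We write $[T]_h$ for the truncation of $T$ at depth $h$, and $\mu_h$ for its law when $T\sim\mu$. Let $\mU$ be the set of unimodular laws \cite{AL} on $\Tb$ whose mean root degree $d$ satisfies $0<d<\infty$.

For a neighbor $v$ of the root, put $X_v:=(\xi(v,o),\xi(o,v))$. Deleting the edge $ov$ leaves a tree $A_v$ rooted at $o$ and a tree $B_v$ rooted at $v$. For $\mu\in\mU$, let $Q=(q_\theta)$ be the law of $\tau(o)$, and let $\vd=(d_{x,x'})$, where $d_{x,x'}$ is the expected number of $v\sim o$ with $X_v=(x,x')$. Vertex marks with $q_\theta=0$ are discarded. Put $s(a):=\frac a2-\frac a2\log a$, $s(0):=0$, and $s(\vd):=\sum_{x,x'}s(d_{x,x'})$.

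The \emph{depth $h$ type} of the edge $ov$ is $(X_v,[A_v]_{h-1},[B_v]_{h-1})$. Let $E_h(c)$ count the edges of type $c$ at the root. A law $P$ on trees of depth at most $h$, with mean root degree $d\in(0,\infty)$, is \emph{admissible} if $\pi_P(c):=\E_P[E_h(c)]/d$ is invariant under reversal of the edge. When $H(P)<\infty$, put
\[
J_h(P):=-s(d)+H(P)-\frac d2H(\pi_P)-\sum_c\E_P[\log E_h(c)!].
\]
An admissible $P$ defines the unimodular Galton--Watson tree $\ugwt_h(P)\in\mU$ with memory $h$ \cite[Section~2]{DA}. Its depth $h$ marginal is $P$. For $j\ge1$, given $[T]_{j+h-1}$, the subtrees below the vertices at depth $j$ each receive one more layer, independently, through a fixed kernel that depends only on the depth $h$ type of the edge to the parent. Unimodularity determines this kernel.

\subsection{The Marked BC Entropy}
\label{sec:bc}

A sequence $(\vmn,\vun)$ of edge and vertex mark counts of graphs on $n$ vertices is \emph{adapted} to $\mu\in\mU$ if
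\[
\frac{m^{(n)}(x,x')}n\to d_{x,x'}\quad(x\ne x'),\qquad \frac{m^{(n)}(x,x)}n\to\frac{d_{x,x}}2,\qquad \frac{u^{(n)}(\theta)}n\to q_\theta,
\]
and every coordinate with limit zero vanishes for all $n$. Let $\|\vmn\|_1$ be the total number of edges. For a finite graph $G$, let $U(G)$ be the law of the component of a uniform vertex, rooted there. Let $\mG^{(n)}(\mu,\epsilon)$ be the set of marked graphs on $\{1,\dots,n\}$ with the given counts for which $U(G)$ is at L\'evy--Prokhorov distance less than $\epsilon$ from $\mu$. The upper entropy is
\[
\oS(\mu):=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{\log|\mG^{(n)}(\mu,\epsilon)|-\|\vmn\|_1\log n}{n},
\]
and the lower entropy $\uS(\mu)$ is defined with $\liminf$. These were introduced by Bordenave and Caputo \cite{BC} without marks, and in \cite{DA} with marks. We use three facts from \cite{DA}, each valid along every adapted sequence.
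\begin{enumerate}
\item[(F1)] If $\mu\in\mU$, then $H(\mu_1)<\infty$ and $\oS(\mu)\le J_1(\mu_1)$ (Proposition~6 with $h=1$).
\item[(F2)] If $P$ is admissible and finitely supported, then $\uS(\ugwt_h(P))\ge J_h(P)>-\infty$ (Proposition~5, Case~1).
\item[(F3)] If $\nu^k\Rightarrow\mu$ in $\mU$, all with the same $\vd$ and $Q$, then $\uS(\mu)\ge\limsup_k\uS(\nu^k)$ (Lemma~5).
\end{enumerate}

We do not use the general formula $\Sigma(\mu)=\lim_hJ_h(\mu_h)$ of \cite[Theorem~3]{DA}. Its proof goes through the claim that $\E[\deg(o)\log\deg(o)]<\infty$ forces $H(\mu_h)<\infty$ for all $h$, and Appendix~\ref{app:heavy} shows that this claim fails for some heavy--tailed degrees. The proofs of (F1)--(F3) do not involve it. Proposition~\ref{prop:var} below shows, for every $\mu\in\mU$, that $\oS(\mu)=\uS(\mu)$ and that this value does not depend on the adapted sequence. It is the \emph{marked BC entropy} $\Sigma(\mu)$. We mostly work with the \emph{deficit}
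\[
R(\mu):=H(Q)+s(\vd)-\Sigma(\mu)\in[0,\infty].
\]

\section{Percolation, Superposition and Edge Information}
\label{sec:objects}

In this section, we define two operations on $\mU$ and the curve whose area we compare with the deficit. The \emph{edge triple} of $\mu\in\mU$ is the random triple $(X,A,B)$ defined by
\[
\E f(X,A,B):=\frac1d\,\E_\mu\sum_{v\sim o}f(X_v,A_v,B_v).
\]
By involution invariance \cite{AL}, unimodularity is equivalent to $(X,A,B)$ having the same law as $(\bar X,B,A)$, where $\bar X$ is $X$ with its coordinates exchanged.

For $p\in[0,1]$, let $\perc_p$ be the Markov kernel on $\Tb$ that keeps each edge independently with probability $p$ and returns the component of the root. Unless we say otherwise, different applications of kernels use independent randomness. Let $\mu^{(p)}$ be the law of $\perc_pT$ for $T\sim\mu$. For $p>0$, its edge triple is $(X,\perc_pA,\perc_pB)$. Hence $\mu^{(p)}\in\mU$, with parameters $p\vd$ and $Q$. We write $R_\mu(p):=R(\mu^{(p)})$ and $R_\mu(0):=0$.

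The \emph{superposition} $\mu^{\boxplus n}$ is the following free product, which models $n$ independent graphs laid on one marked vertex set. Let $\mu_\theta$ denote $\mu$ conditioned on $\tau(o)=\theta$. Draw the root mark from $Q$, and glue at the root $n$ independent samples of $\mu_{\tau(o)}$, colored $1,\dots,n$. At every non--root vertex $w$ of a sample of color $i$, glue independent samples of $\mu_{\tau(w)}$, one of each color other than $i$. Continue indefinitely, and then forget the colors. Let $\mathsf G_n$ be the kernel that carries out this construction when the first sample of color $1$ is given as input. By the symmetry among the colors, the edge triple of $\mu^{\boxplus n}$ is
\begin{equation}
\label{eq:free-triple}
(X,\mathsf G_nA,\mathsf G_nB).
\end{equation}
Hence $\mu^{\boxplus n}\in\mU$, with parameters $n\vd$ and $Q$. By construction, $(\mu^{\boxplus n})^{(p)}=(\mu^{(p)})^{\boxplus n}$.

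\begin{definition}
The \emph{edge information} of $\mu\in\mU$ at $p\in[0,1]$ is
\[
\Phi_\mu(p):=\frac d2\,D\Big(\law(X,\perc_pA,\perc_pB)\,\Big\|\,\law(X)\otimes\mu^{(p)}\otimes\mu^{(p)}\Big)\in[0,\infty].
\]
\end{definition}

The motivation is as follows. Let the edges of a large graph with local limit $\mu$ arrive at independent uniform times in $[0,1]$. An edge that arrives at time $p$ joins two components that look like $(\perc_pA,\perc_pB)$. A blind guess of its endpoints would give two independent samples of $\mu^{(p)}$. There are $d/2$ edges per vertex, so $\int_0^1\Phi_\mu$ is the natural candidate for $R(\mu)$.

For instance, let $\mu$ be the unmarked $d$--regular tree. Then $\Phi_\mu(p)=d\,\E\log\frac{d-N}{d(1-p)}$, where $N$ is binomial with parameters $d-1$ and $p$. The integral is $\log d!-d\log d+d$, in agreement with the known value $\Sigma(\mu)=-s(d)-\log d!$.

By data processing, $\Phi_\mu$ is nondecreasing. Also, for $0<q\le1$,
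\begin{equation}
\label{eq:scaling}
\Phi_{\mu^{(q)}}(p)=q\,\Phi_\mu(qp).
\end{equation}
Put $I_{p,q}:=I(\perc_pA;\perc_qB\mid X)$, which is symmetric and nondecreasing in each index. For $p<q$ with $I_{q,q}<\infty$, put
\[
M(p,q):=I_{q,q}-2I_{p,q}+I_{p,p}.
\]

\section{Towards a Variational Formula for the Entropy}
\label{sec:obs}

In this section, we fix $\mu\in\mU$ with edge triple $(X,A,B)$, let $T\sim\mu$, and set up a functional whose supremum will turn out to be $R(\mu)$.

An \emph{observation} is a Markov kernel $K$ from $\Tb$ to a standard Borel space, and $KT$ denotes its output on $T$. It is \emph{finite} if that space is finite. We write $K\preceq K'$ if $K$ is $K'$ followed by some kernel. We write $K\otimes K'$ for the pair of two independent observations of the same tree, and $\id$ for the identity. Define
\[
I(K,K'):=I(KA;K'B\mid X),\qquad C(K):=D\big(\law(X,KA)\,\big\|\,\law(X)\otimes\law(KT)\big).
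\]
Both are monotone for $\preceq$. Unimodularity makes $I$ symmetric, and with the chain rule it gives
\begin{equation}
\label{eq:phi-split}
\Phi_\mu(p)=\frac d2\,I_{p,p}+d\,C(\perc_p).
\end{equation}

For finite $K$ and $0<p\le1$, define the observation
\[
K^\star_pT:=\Big(\tau(o),\ \sum_{v\sim o}\varepsilon_v\,\delta_{(X_v,KB_v)}\Big),
\]
where the $\varepsilon_v$ are independent Bernoulli variables with mean $p$. We write $K^\star:=K^\star_1$. Clearly $K^\star_p\preceq K^\star_q$ for $p\le q$. With $\lambda_K:=d\,\law(X,KB)$, put
\[
V(p,K):=D\big(\law(K^\star_pT)\,\big\|\,Q\otimes\Po(p\lambda_K)\big),\qquad W(K):=V(1,K)-\frac d2\,I(K,K).
\]
The subtracted term is finite because $K$ is finite. We add the law as a subscript to $I$, $C$, $V$ and $W$ when it is not $\mu$.

\begin{definition}
A finite observation $K$ is \emph{recursive} if $K\preceq K^\star$.
\end{definition}

Thus a recursive observation of a tree can be simulated from the root mark, the marks of the edges at the root, and the same observation of each branch.

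The functional $W$ has the vertex minus edge form of Bowen's $f$--invariant \cite{Bowen} and of the annealed entropy in \cite{BBS}. Expressions for the finite depth entropies through relative entropies are given in \cite[Remark~5.13]{BC} and by Ramanan and Yasodharan \cite{RY}. Chen, Ramanan and Yasodharan \cite{CRY} show that for general mark spaces both terms of such a difference can be infinite. What matters for us is that $K$ is finite and may be random.

The next two lemmas describe how $V$ depends on each argument. They are proved in Appendix~\ref{app:lemmas}. The first is a multitype version of an identity of Yu \cite[Lemma~3]{Yu}, without his assumption of finite support.

\begin{lem}
\label{lem:thin}
For finite $K$ and $0<p\le1$, we have, in $[0,\infty]$,
\[
V(p,K)=d\int_0^p\big(I(K^\star_t,K)+C(K^\star_t)\big)\,dt.
\]
\end{lem}

\begin{lem}
\label{lem:refine}
Let $K\preceq K'$ be finite and $0<p\le1$. For an observation $J$, put $\Delta(J):=I(J,K')-I(J,K)$. Then $\Delta$ is monotone for $\preceq$, and
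\[
V(p,K)+dp\,\Delta(K^\star_p)\le V(p,K')\le V(p,K)+dp\,\Delta(\id).
\]
\end{lem}

\begin{cor}
\label{cor:ascent}
If $K$ and $K'$ are finite and $K\preceq K'\preceq K^\star$, then $W(K)\le W(K')$.
\end{cor}

\begin{proof}
We have $2\Delta(K^\star)\ge\Delta(K')+\Delta(K)=I(K',K')-I(K,K)$. Now use the lower bound of Lemma~\ref{lem:refine} with $p=1$.
\end{proof}

Corollary~\ref{cor:ascent} is in the spirit of the potential functionals used to study density evolution under channel degradation \cite{KYMP}.

To close this section, we exhibit recursive observations that exhaust the tree. Fix $m\ge1$. Let $L_{-1,m}$ be constant, let $L_{0,m}T:=\tau(o)$, and for $j\ge0$ let
\[
L_{j+1,m}T:=\Big(\tau(o),\ m\wedge\sum_{v\sim o}\delta_{(X_v,L_{j,m}B_v)}\Big),
\]
where every multiplicity is capped at $m$. These observations are finite and deterministic, and $L_{j,m}T$ depends only on $[T]_j$. Since $m\wedge\sum_i n_i=m\wedge\sum_i(m'\wedge n_i)$ for $m'\ge m$, induction on $j$ shows that $L_{j,m}$ is a function of $L_{j+1,m}$, and also of $L_{j,m+1}$. Hence
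\begin{equation}
\label{eq:tower}
L_{j,m}\preceq L_{j+1,m}\preceq L_{j,m}^\star\preceq L_{j+1,m}^\star,
\end{equation}
so every $L_{j,m}$ is recursive. Put $L_h:=L_{h,h}$. Another induction shows that, for a finite tree $t$ with all degrees less than $m$, the value $L_{j,m}T$ decides whether $[T]_j=t$. Therefore the $\sigma$--fields generated by the $L_h$ increase to the Borel $\sigma$--field of $\Tb$.

\section{Definition of the Latent Entropy and Main Results}
\label{sec:main}

We first state the theorems. We then state six propositions and deduce the theorems from them. The propositions are proved in the later sections.

\begin{thm}
\label{thm:ineq}
For $\mu\in\mU$ and $0<p<1$, we have
\[
R_\mu(p)+(1-p)\,\Phi_\mu(p)\le R(\mu)\le\Phi_\mu(1)\qquad\text{and}\qquad R_\mu(p)\le p\,R(\mu).
\]
In particular, $\Sigma(\mu)=-\infty$ if $\Phi_\mu(p)=\infty$ for some $p<1$.
\end{thm}

Thus, when the entropy is finite and $p<1$, the joint law of the two clusters at the ends of an edge is absolutely continuous with respect to $\mu^{(p)}\otimes\mu^{(p)}$, even if these clusters are infinite. The bounds $R(\mu)\le\Phi_\mu(1)$ and $R_\mu(p)\le pR(\mu)$ are the counterparts for trees of Wu's logarithmic Sobolev inequality for the Poisson law \cite{Wu} and of Yu's thinning lemma \cite{Yu}.

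If $\Phi_\mu$ is finite on $[0,1)$, then Theorem~\ref{thm:ineq} and \eqref{eq:scaling} show that $R_\mu$ is finite and nondecreasing there. This allows the following definition.

\begin{definition}
Let $\mu\in\mU$ with $\Phi_\mu$ finite on $[0,1)$. The \emph{latent entropy} of $\mu$ at $p\in[0,1)$ is $\Lambda_\mu(p):=R_\mu(p+)-R_\mu(p)$.
\end{definition}

Our main result says that these jumps are the only obstruction to computing the entropy as an area.

\begin{thm}
\label{thm:area}
Let $\mu\in\mU$, and assume that $\Phi_\mu$ is finite on $[0,1)$.
\begin{enumerate}
\item For $0\le q\le1$, we have $R_\mu(q)=\int_0^q\Phi_\mu(p)\,dp+\sum_{p<q}\Lambda_\mu(p)$. In particular,
\[
\Sigma(\mu)=H(Q)+s(\vd)-\int_0^1\Phi_\mu(p)\,dp-\sum_{0<p<1}\Lambda_\mu(p).
\]
\item For $0\le p<1$, we have $0\le\Lambda_\mu(p)\le p\,\big(\Phi_\mu(p+)-\Phi_\mu(p)\big)$.
\item We have $\Lambda_\mu(p)=0$ if $\mu^{(p)}$ is carried by finite trees. If $\mu=\ugwt_1(P)$, then $\Lambda_\mu$ vanishes identically.
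\end{enumerate}
\end{thm}

The next theorem shows that the sum cannot be dropped, and that memory one in part 3 cannot be replaced by memory two.

\begin{thm}
\label{thm:jump}
For every $\epsilon\in(0,1)$ there are finite mark sets and a finitely supported admissible $P$ such that $\mu=\ugwt_2(P)$ satisfies $0<R(\mu)<\infty$ and
\[
\sum_{0<p<1}\Lambda_\mu(p)\ge(1-\epsilon)\,R(\mu).
\]
In particular, $p\mapsto\Sigma(\mu^{(p)})$ is finite on $(0,1]$ and is not continuous.
\end{thm}

The example uses marks, and we do not settle whether jumps occur for unmarked trees. That $\Sigma$ is not weakly continuous was known \cite[Proposition~5.14]{BC}. Here the discontinuity occurs along the percolation of one fixed tree, where the probability of each finite neighborhood is a polynomial in $p$.

Revealing variables in random order is a well known device. Austin and Podder \cite{AP} and Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP} use it for spins on a given sparse graph, and obtain integral formulas under mixing or boundary irrelevance hypotheses. In coding theory it gives the area theorem of \cite{AKB}. The Maxwell construction of M\'easson, Montanari and Urbanke \cite{MMU} explains why the area under the belief propagation curve of a code can be wrong when that curve jumps, and it is the source of the idea behind Theorem~\ref{thm:jump}. There is also an analogy with free probability, where $\Sigma$ corresponds to the microstates entropy and the integral to Voiculescu's entropy defined through Fisher information \cite{Voi}. The bound $R(\mu)\ge\int_0^1\Phi_\mu$ then corresponds to the inequality of \cite{BCG}. Theorems~\ref{thm:area} and \ref{thm:jump} identify the difference between the two sides for trees, and show that it can be positive.

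The monotonicity of entropy in the central limit theorem \cite{ABBN}, its free analogue \cite{Shl} and its Poisson analogue \cite{Yu} were all proved by integrating an inequality for Fisher information. Theorem~\ref{thm:jump} rules out that argument here. The conclusion nevertheless holds.

\begin{thm}
\label{thm:mono}
Let $\mu\in\mU$ and $\rho_n:=(\mu^{(1/n)})^{\boxplus n}$. Then $\Sigma(\rho_n)$ is nondecreasing in $n\ge1$. If $\Sigma(\mu)>-\infty$, it converges to $H(Q)+s(\vd)-\Phi_\mu(0)$. When $|\Theta|=1$, this limit is the maximal value $s(\vd)$.
\end{thm}

We now state the propositions. In all of them, $\mu\in\mU$. The first is proved in Section~\ref{sec:var}.

\begin{prop}
\label{prop:var}
Along every adapted sequence, $\oS(\mu)=\uS(\mu)=H(Q)+s(\vd)-R(\mu)$, where
\[
R(\mu)=\sup\{W(K):K\text{ is recursive}\}=\lim_{h\to\infty}W(L_h).
\]
\end{prop}

The next two are proved in Sections~\ref{sec:incr} and \ref{sec:cont}.

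\begin{prop}
\label{prop:incr}
For $0\le p<q\le1$, we have
\begin{equation}
\label{eq:lower}
R_\mu(q)\ge R_\mu(p)+(q-p)\,\Phi_\mu(p).
\end{equation}
If $\Phi_\mu(q)<\infty$, we also have
\begin{equation}
\label{eq:upper}
R_\mu(q)\le R_\mu(p)+(q-p)\,\Phi_\mu(q)+\frac{dp}2\,M(p,q).
\end{equation}
\end{prop}

\begin{prop}
\label{prop:cont}
The function $R_\mu$ is left continuous on $(0,1]$. If $\mu^{(p)}$ is carried by finite trees and $\Phi_\mu(b)<\infty$ for some $b>p$, then $\Phi_\mu(p+)=\Phi_\mu(p)$.
\end{prop}

The following proposition, proved in Section~\ref{sec:diag}, is what excludes a continuous correction to the area.

\begin{prop}
\label{prop:diag}
Assume that $I_{b,b}<\infty$ and let $\epsilon>0$. There is a nondecreasing function $w:[0,b]\to[0,\infty)$ such that, for every partition $0=p_0<\dots<p_n=b$ and every $\mathcal I\subset\{0,\dots,n-1\}$,
\[
\sum_{i\in\mathcal I}M(p_i,p_{i+1})\le\epsilon+\sum_{i\in\mathcal I}\big(w(p_{i+1})-w(p_i)\big)^2.
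\]
\end{prop}

The last two are proved in Sections~\ref{sec:super} and \ref{sec:example}.

\begin{prop}
\label{prop:super}
The sequence $R(\mu^{\boxplus n})/n$ is nonincreasing.
\end{prop}

\begin{prop}
\label{prop:example}
For every $\epsilon>0$ there are finite mark sets and a finitely supported admissible $P$ such that $\mu=\ugwt_2(P)$ has $0<R(\mu)<\infty$ and $\int_0^1\Phi_\mu\le\epsilon R(\mu)$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
The first two inequalities are \eqref{eq:lower} with $q=1$ and \eqref{eq:upper} with $(p,q)=(0,1)$. Using \eqref{eq:upper} on the interval $[0,p]$ gives
\begin{equation}
\label{eq:lsi}
R_\mu(p)\le p\,\Phi_\mu(p).
\end{equation}
Hence $R(\mu)\ge R_\mu(p)+\frac{1-p}pR_\mu(p)=R_\mu(p)/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
For $q<1$, put $N(q):=R_\mu(q)-\int_0^q\Phi_\mu$. Summing \eqref{eq:lower} over finer and finer partitions shows that $N$ is nondecreasing. It is left continuous by Proposition~\ref{prop:cont}. Hence
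\[
N(q)=\sum_{p<q}\Lambda_\mu(p)+N_c(q),
\]
where $N_c$ is continuous and nondecreasing, and $N_c(0)=0$. By \eqref{eq:upper}, for $p<q<1$,
\begin{equation}
\label{eq:N}
N(q)-N(p)\le(q-p)\big(\Phi_\mu(q)-\Phi_\mu(p)\big)+\frac{dp}2M(p,q).
\end{equation}

Fix $b\in(0,1)$ and $\epsilon,\delta>0$, and take $w$ from Proposition~\ref{prop:diag}. Divide $[0,b]$ into $n$ equal intervals. On at most $w(b)/\delta$ of them does $w$ increase by more than $\delta$. By uniform continuity, the total increase of $N_c$ on these tends to zero as $n\to\infty$. By \eqref{eq:N}, its total increase on the other intervals is at most $\Phi_\mu(b)/n+\frac d2(\epsilon+\delta w(b))$. Letting $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$, we get $N_c(b)=0$. This proves the formula for $R_\mu(q)$ when $q<1$. The case $q=1$ follows by left continuity.

By \eqref{eq:phi-split} and monotonicity,
\[
\frac d2M(p,q)\le\frac d2(I_{q,q}-I_{p,p})\le\Phi_\mu(q)-\Phi_\mu(p).
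\]
Letting $q\downarrow p$ in \eqref{eq:N} gives part 2. In particular $\Lambda_\mu(0)=0$, which completes part 1.

The first claim in part 3 follows from part 2 and Proposition~\ref{prop:cont}. If $\mu=\ugwt_1(P)$, then $A$ and $B$ are independent given $X$ and their root marks $\theta,\theta'$. Therefore
\[
I_{p,q}=I(\theta;\theta'\mid X)+I(\perc_pA;\theta'\mid X,\theta)+I(\theta;\perc_qB\mid X,\theta').
\]
So $M$ vanishes identically, and \eqref{eq:N} gives $\Lambda_\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Take $\mu$ from Proposition~\ref{prop:example}. By Theorem~\ref{thm:ineq}, $\Phi_\mu$ is finite on $[0,1)$ and $R_\mu$ is finite on $[0,1]$. Now apply part 1 of Theorem~\ref{thm:area}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
All the $\rho_n$ have parameters $\vd$ and $Q$. We combine thinning and superposition as in \cite{Yu}. By Theorem~\ref{thm:ineq} with $p=n/(n+1)$, and then Proposition~\ref{prop:super},
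\[
R(\rho_{n+1})\le\frac n{n+1}\,R\big((\mu^{(1/n)})^{\boxplus(n+1)}\big)\le R(\rho_n).
\]
By \eqref{eq:free-triple}, $\Phi_{\rho_n}(0)=\Phi_\mu(0)$. So \eqref{eq:lower}, Proposition~\ref{prop:super} and \eqref{eq:lsi} give
\[
\Phi_\mu(0)\le R(\rho_n)\le nR_\mu(1/n)\le\Phi_\mu(1/n).
\]
If $\Sigma(\mu)>-\infty$, then $\Phi_\mu$ is finite on $[0,1)$, and $\Phi_\mu(1/n)\to\Phi_\mu(0)$ by Proposition~\ref{prop:cont}. Finally, $H(Q)=\Phi_\mu(0)=0$ when $|\Theta|=1$.
\end{proof}

\section{The Variational Formula}
\label{sec:var}

In this section, we prove Proposition~\ref{prop:var}. We first reduce the supremum to the observations $L_h$. We then write $L_h$ on the edges as additional marks, which lets us apply (F1) and (F2) at depth one.

\subsection{Reduction to the Observations $L_h$}

Let $K$ be recursive. Fix $h$ and put $K_j:=K\otimes L_{j,h}$ for $j\ge-1$. By \eqref{eq:tower},
\[
K_j\preceq K_{j+1}\preceq K^\star\otimes L_{j,h}^\star\preceq K_j^\star.
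\]
So Corollary~\ref{cor:ascent} gives $W(K)\le W(K\otimes L_h)$. By the upper bound in Lemma~\ref{lem:refine},
\begin{align*}
W(K\otimes L_h)&\le W(L_h)+d\,I(A;KB\mid X,L_hB)\\
&\le W(L_h)+d\,\big(H(KB\mid L_hB)-H(KB\mid B)\big).
\end{align*}
Since $K$ is finite, the last difference tends to zero by martingale convergence. Thus $W(K)\le\liminf_hW(L_h)$. As each $L_h$ is recursive, $W(L_h)$ converges to the supremum $W^*$ of $W$ over recursive observations. A constant observation shows that $W^*\ge0$.

\subsection{Enlarging the Marks}

Fix $h\ge1$ and write $L:=L_h$. For a marked graph $G$, we form $\widetilde G$ by appending to each mark $\xi(u,v)$ a label $y(u,v)$. This label is the value of $L$ on the tree of nonbacktracking walks from $v$ whose first step is not to $u$. The operation is local and injective.

Let $g$ be the function with $LT=g(L^\star T)$. The labels satisfy
\begin{equation}
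\label{eq:recursion}
y(u,v)=g\Big(\tau(v),\sum_{w\sim v,\ w\ne u}\delta_{((\xi(w,v),\xi(v,w)),\,y(v,w))}\Big).
\end{equation}
On a tree, \eqref{eq:recursion} has no other solution with values in the range of $L$. Indeed, it fixes the $L_{0,h}$ component of each label, and it expresses the $L_{j+1,h}$ component through the $L_{j,h}$ components of the labels on the right.

Let $\widetilde\mu\in\mU$ be the law of $\widetilde T$, and let $P:=\widetilde\mu_1$. We claim that
\begin{equation}
\label{eq:J1}
J_1(P)=H(Q)+s(\vd)-W(L).
\end{equation}
Write $L^\star T=(\tau(o),\eta)$. By \eqref{eq:recursion}, $[\widetilde T]_1$ and $L^\star T$ determine each other. The depth one type of the edge $ov$ in $\widetilde T$ is equivalent to $(X_v,LA_v,LB_v)$, and two edges at the root have the same type exactly when they have the same $(X_v,LB_v)$. Hence $\sum_c\log E_1(c)!=\sum_z\log\eta(z)!$. Writing out the Poisson probabilities, we find
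\begin{align*}
V(1,L)&=-H(P)+H(Q)+2s(d)+d\,H(X,LB)+\sum_c\E_P[\log E_1(c)!],\\
I(L,L)&=2H(X,LB)-H(X)-H(\pi_P).
\end{align*}
Since $s(\vd)=s(d)+\frac d2H(X)$, this proves \eqref{eq:J1}.

\subsection{Upper Bound}

Fix an adapted sequence, and assume that $\oS(\mu)>-\infty$. There are $\epsilon_n\to0$ such that, along a subsequence,
\[
\log|\mG^{(n)}(\mu,\epsilon_n)|\ge\|\vmn\|_1\log n+n\oS(\mu)-o(n).
\]
By locality, $U(\widetilde G)\Rightarrow\widetilde\mu$ uniformly over $G\in\mG^{(n)}(\mu,\epsilon_n)$.

Call an edge of $\widetilde G$ exceptional if its pair of enlarged marks has mean degree zero under $\widetilde\mu$. Its pair of original marks has positive mean degree under $\mu$, since the counts are adapted. So we can change the labels of every exceptional edge to make it unexceptional. Almost surely, a sample of $\widetilde\mu$ has no exceptional edge. Hence the proportion of vertices within a fixed distance of one tends to zero, and the change preserves the uniform convergence. It also preserves injectivity.

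The resulting graphs have only polynomially many edge mark count vectors, and we keep a most frequent one. By Fatou's lemma, the mean degree of each pair of enlarged marks has lower limit at least its value under $\widetilde\mu$. The sum of these mean degrees tends to $d$, so each of them converges to that value. The chosen counts are therefore part of a sequence adapted to $\widetilde\mu$. Now (F1) gives $\oS(\mu)\le J_1(P)$. Using \eqref{eq:J1} and letting $h\to\infty$, we obtain $\oS(\mu)\le H(Q)+s(\vd)-W^*$.

\subsection{Lower Bound}

We may assume that $W^*<\infty$. Fix $h$, and take $L$ and $P$ as above. The finitely many functions
\[
\mathbf 1\{\tau(o)=\theta\},\qquad E_1(c),\qquad \sum_c\log E_1(c)!
\]
are $P$--integrable, the last one by \eqref{eq:J1}. The mean of an integrable random vector in a finite dimensional space is a convex combination of finitely many of its values. So the restriction of $P$ to $\{\deg(o)>k\}$ can be replaced by a finitely supported measure, carried by the support of that restriction, without changing these integrals. The resulting law $P'$ is finitely supported and admissible, and $J_1(P')-J_1(P)=H(P')-H(P)$. Taking $k$ large, we ensure that $J_1(P')\ge J_1(P)-1/h$ and that $P'$ is within $1/h$ of $P$ in total variation.

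Let $\nu':=\ugwt_1(P')$, and let $\nu^h$ be its image when the labels are erased. Then $\nu^h$ has parameters $\vd$ and $Q$. By unimodularity, almost surely the star around every vertex of a sample of $\nu'$ is in the support of $P$. So its labels solve \eqref{eq:recursion}, and $\nu'$ is the law of $\widetilde T$ for $T\sim\nu^h$. In particular, the laws of $L_hT$ under $\nu^h$ and $\mu$ are within $1/h$ in total variation. It follows that $\nu^h\Rightarrow\mu$ as $h\to\infty$.

Split each count in $\vmn$ among the pairs of enlarged marks above it, in the proportions given by $\nu'$, rounding so that zeros stay zero. This gives a sequence adapted to $\nu'$. Erasing labels maps $\mG^{(n)}(\nu',\epsilon)$ into $\mG^{(n)}(\nu^h,\epsilon)$, and we now bound the fibers of this map.

Suppose that $G'$ is mapped to $G$. The law $\nu'_{h+2}$ has finite support. So, for small $\epsilon$, the vertices of $G'$ whose depth $h+2$ neighborhood is in this support have total degree at least $n(d-c_0\epsilon)$, where $c_0$ depends only on $\nu'$ and $h$. On the edges at these vertices, $G'$ agrees with $\widetilde G$. Thus $G'$ differs from $\widetilde G$ only in the labels of at most $c_0\epsilon n+o(n)$ out of $dn/2+o(n)$ edges. Each fiber therefore has size at most $e^{n\delta(\epsilon)+o(n)}$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. With (F2) and \eqref{eq:J1}, this gives
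\[
\uS(\nu^h)\ge\uS(\nu')\ge J_1(P')\ge H(Q)+s(\vd)-W^*-1/h.
\]
By (F3), $\uS(\mu)\ge H(Q)+s(\vd)-W^*$. This completes the proof of Proposition~\ref{prop:var}.\qed

\section{Properties of the Entropy under Percolation and Superposition}

In this section, we prove Propositions~\ref{prop:incr}--\ref{prop:super}.

\subsection{Bounds on the Increments}
\label{sec:incr}

\begin{proof}[Proof of Proposition~\ref{prop:incr}]
By \eqref{eq:scaling}, replacing $\mu$ by $\mu^{(q)}$ and $p$ by $p/q$ reduces both bounds to the case $q=1$.

First let $p>0$, and let $K$ be $\perc_p$ followed by $L_h$. Then $K^\star_p$ is $\perc_p$ followed by $L_h^\star$. Since $L_h$ is recursive, we get $K\preceq K^\star_p\preceq K^\star_t$ for $t\ge p$. In particular, $K$ is recursive. We also get
\begin{equation}
\label{eq:Wp}
W_{\mu^{(p)}}(L_h)=V(p,K)-\frac{dp}2I(K,K).
\end{equation}
By Proposition~\ref{prop:var} and Lemma~\ref{lem:thin},
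\begin{align*}
R(\mu)\ge W(K)&\ge V(p,K)+d(1-p)\big(I(K,K)+C(K)\big)-\frac d2I(K,K)\\
&=W_{\mu^{(p)}}(L_h)+(1-p)\Big(\frac d2I(K,K)+d\,C(K)\Big).
\end{align*}
As $h\to\infty$, the right hand side tends to $R_\mu(p)+(1-p)\Phi_\mu(p)$, by \eqref{eq:phi-split}. This is \eqref{eq:lower}. The case $p=0$ follows by letting $p\downarrow0$, because $R_\mu\ge0$ and $\Phi_\mu$ is nondecreasing.

Now assume that $\Phi_\mu(1)<\infty$. Lemma~\ref{lem:thin} gives $W(L_h)\le d(I_{1,1}+C(\id))-\frac d2I(L_h,L_h)$, and the right hand side tends to $\Phi_\mu(1)$. This is \eqref{eq:upper} for $p=0$. For $p>0$, put $K':=K\otimes L_h$. Lemmas~\ref{lem:thin} and \ref{lem:refine} and \eqref{eq:Wp} give
\begin{align*}
V(1,L_h)\le V(1,K')&\le V(p,K')+d(1-p)\big(I_{1,1}+C(\id)\big),\\
V(p,K')&\le V(p,K)+dp\,\big(I_{1,1}-I(\id,K)\big),\\
V(p,K)&\le R_\mu(p)+\frac{dp}2I_{p,p}.
\end{align*}
We combine these, subtract $\frac d2I(L_h,L_h)$, and let $h\to\infty$. Since $I(L_h,L_h)\to I_{1,1}$ and $I(\id,K)\to I_{p,1}$, we obtain
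\[
R(\mu)\le R_\mu(p)+(1-p)\Big(\frac d2I_{1,1}+d\,C(\id)\Big)+\frac{dp}2\big(I_{1,1}-2I_{p,1}+I_{p,p}\big),
\]
which is \eqref{eq:upper}.
\end{proof}

\subsection{One--sided Continuity}
\label{sec:cont}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Since $L_h$ is local and finite, all the laws that enter $W_{\mu^{(p)}}(L_h)$ are continuous in $p$ for total variation. So its $I$ term is continuous and its $V$ term is lower semicontinuous. Hence $R_\mu=\sup_hW_{\mu^{(\cdot)}}(L_h)$ is lower semicontinuous on $(0,1]$. It is nondecreasing by \eqref{eq:lower}, and therefore left continuous.

For the second claim, draw $Y_b$ from $\law(X)\otimes\mu^{(b)}\otimes\mu^{(b)}$. Give the edges of its two trees independent uniform labels in $[0,b]$. Let $Y_q$ consist of the same marks $X$ and of the two root components formed by the edges with label at most $q$. Let $\varrho_q$ be the density in the definition of $\Phi_\mu(q)$, and put $\psi(t):=t\log t$. Then $\Phi_\mu(q)=\frac d2\E\,\psi(\varrho_q(Y_q))$ and $\varrho_q(Y_q)=\E[\varrho_b(Y_b)\mid Y_q]$. By Jensen's inequality,
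\[
-1/e\le\psi(\varrho_q(Y_q))\le\E[\psi(\varrho_b(Y_b))\mid Y_q],
\]
so these variables are uniformly integrable.

The trees in $Y_p$ are finite, so almost surely $Y_q=Y_p$ for all $q>p$ close enough to $p$. For the same reason, both laws in the definition of $\Phi_\mu(q)$ converge in total variation as $q\downarrow p$. Hence $\varrho_q\to\varrho_p$ at every atom of the discrete law of $Y_p$. Thus $\varrho_q(Y_q)\to\varrho_p(Y_p)$ almost surely, and the claim follows.
\end{proof}

\subsection{The Second Differences $M$}
\label{sec:diag}

The quantity $M(p,q)$ is the information shared by what the two sides of an edge gain between the times $p$ and $q$. For independent sides, a product of two increments is of second order. We transfer this to $(A,B)$ by absolute continuity.

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
Since $X$ takes finitely many values, we may condition on it and add the resulting functions $w$. We omit it from the notation.

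Given a partition, let $(A_n,B_n):=(\perc_bA,\perc_bB)$. Obtain $A_i$ from $A_{i+1}$, and $B_i$ from $B_{i+1}$, by independent applications of $\perc_{p_i/p_{i+1}}$. Call the joint law $\PP$. The chain rule gives
\[
M(p_i,p_{i+1})=I(A_{i+1};B_{i+1}\mid A_i,B_i).
\]
Let $\PP_0$ be the law under which the two chains have the same marginals and are independent. Then $\varrho:=d\PP/d\PP_0$ is a function of $(A_n,B_n)$, and $\E\log\varrho=I(A_n;B_n)<\infty$.

Choose finite valued functions $\alpha$ of $A_n$ and $\beta$ of $B_n$ with $I(\alpha;\beta)\ge I(A_n;B_n)-\epsilon/8$. Put
\[
\sigma(\alpha,\beta):=e^{-\epsilon/8}\,\E_0[\varrho\mid\alpha,\beta]+1-e^{-\epsilon/8},\qquad \PP_1:=\sigma\,\PP_0.
\]
Then $D(\PP\|\PP_1)\le\epsilon/4$. We regard $\sigma$ as a matrix with positive entries. It does not depend on the partition.

The sequence $(A_i,B_i)$ is a Markov chain under each of $\PP$, $\PP_0$ and $\PP_1$. Let $\pi^i$, $\pi^i_0$ and $\pi^i_1$ be the respective conditional laws of $(A_{i+1},B_{i+1})$ given $(A_i,B_i)$. Let $\hat\pi^i$ be the product of the two marginals of $\pi_1^i$. Mutual information is at most the relative entropy with respect to any product law, so $M(p_i,p_{i+1})\le\E\,D(\pi^i\|\hat\pi^i)$. The Donsker--Varadhan inequality gives
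\begin{align*}
D(\pi^i\|\hat\pi^i)&=D(\pi^i\|\pi^i_1)+\int\log\frac{d\pi_1^i}{d\hat\pi^i}\,d\pi^i\\
&\le2D(\pi^i\|\pi_1^i)+\log\int\frac{d\pi_1^i}{d\hat\pi^i}\,d\pi_1^i\ \le\ 2D(\pi^i\|\pi^i_1)+\chi^2(\pi_1^i\|\hat\pi^i).
\end{align*}
By the chain rule, $\sum_i\E\,D(\pi^i\|\pi_1^i)\le\epsilon/4$.

To bound the $\chi^2$ divergence, let the probability vectors $f_i$ and $g_i$ be the laws of $\alpha$ given $A_i$ and of $\beta$ given $B_i$. Each is a martingale for its own chain. Write $\dot f:=f_{i+1}-f_i$, $\dot g:=g_{i+1}-g_i$, and $\sigma_{jk}:=f_{i+j}^\top\sigma g_{i+k}$ for $j,k\in\{0,1\}$. With respect to the product law $\pi_0^i$, the density of $\pi_1^i$ is $\sigma_{11}/\sigma_{00}$, and that of $\hat\pi^i$ is $\sigma_{10}\sigma_{01}/\sigma_{00}^2$. Every $\sigma_{jk}$ lies between the smallest and the largest entry of $\sigma$, and
\[
\sigma_{11}\sigma_{00}-\sigma_{10}\sigma_{01}=\sigma_{00}\,\dot f^\top\sigma\dot g-(\dot f^\top\sigma g_i)(f_i^\top\sigma\dot g).
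\]
Hence, with the Euclidean norm and a constant $c$ that depends only on $\sigma$,
\[
\chi^2(\pi_1^i\|\hat\pi^i)\le c\,a_ib_i,\qquad a_i:=\E\big[|\dot f|^2\bigm|A_i\big],\quad b_i:=\E\big[|\dot g|^2\bigm|B_i\big].
\]

Martingale increments are orthogonal, so $b_i\le1$ and $\E[\sum_{j\ge i}a_j\mid A_i]\le1$. The latter implies
\[
\E\Big(\sum_ia_i\Big)^2\le2\,\E\sum_ia_i\sum_{j\ge i}a_j\le2.
\]
Splitting according to whether $\varrho>u$, and using independence under $\PP_0$, we get
\[
\E\sum_{i\in\mathcal I}a_ib_i\le\sqrt{2\,\PP(\varrho>u)}+u\sum_{i\in\mathcal I}\E a_i\,\E b_i.
\]
Choose $u$ with $c\sqrt{2\PP(\varrho>u)}\le\epsilon/2$. Define
\[
w(p):=\sqrt{cu}\,\Big(\E\big|\law(\alpha\mid\perc_{p/b}A_n)\big|^2+\E\big|\law(\beta\mid\perc_{p/b}B_n)\big|^2\Big).
\]
Neither $u$ nor $w$ depends on the partition, and $w(p_{i+1})-w(p_i)=\sqrt{cu}\,(\E a_i+\E b_i)\ge0$. Combining the bounds proves the proposition.
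\end{proof}

\subsection{Superposition}
\label{sec:super}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
Write $\nu:=\mu^{\boxplus n}$ and $\nu^+:=\mu^{\boxplus(n+1)}$. Let $\mathsf E$ be the kernel that glues an independent sample of $\mu_{\tau(w)}$ of color $n+1$ at every vertex $w$ of its input, and continues the construction of $\nu^+$ from the new vertices. Then $\mathsf G_{n+1}$ is $\mathsf G_n$ followed by $\mathsf E$. So $\mathsf E$ maps $\nu$ to $\nu^+$. By \eqref{eq:free-triple}, applying it to both trees maps the edge triple of $\nu$ to that of $\nu^+$.

Fix $h$, write $L:=L_h$, and let $K$ be $\mathsf E$ followed by $L$. The branches at the root of $\mathsf ET$ are the $(X_v,\mathsf EB_v)$, together with new branches whose law depends only on $\tau(o)$. Hence $\mathsf E$ followed by $L^\star_t$ can be simulated from $K^\star_t$, for every $t$. Taking $t=1$ shows that $K$ is recursive. For general $t$, data processing gives
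\[
I_{\nu^+}(L^\star_t,L)+C_{\nu^+}(L^\star_t)\le I_\nu(K^\star_t,K)+C_\nu(K^\star_t).
\]
The mean degrees of $\nu^+$ and $\nu$ are $(n+1)d$ and $nd$. So Lemma~\ref{lem:thin} yields $V_{\nu^+}(1,L)/(n+1)\le V_\nu(1,K)/n$. Moreover, $I_{\nu^+}(L,L)=I_\nu(K,K)$. By Proposition~\ref{prop:var},
\[
\frac{W_{\nu^+}(L_h)}{n+1}\le\frac{W_\nu(K)}n\le\frac{R(\nu)}n.
\]
It remains to let $h\to\infty$.
\end{proof}

\section{A Process with Latent Entropy}
\label{sec:example}

In this section, we prove Proposition~\ref{prop:example}. We hide linear relations in the marks, so that after percolation they are recovered by two--neighbor bootstrap percolation. On regular trees of large degree, that process has a discontinuous transition \cite{CLR}.

\subsection{The Construction}

Fix integers $k\ge3$ and $\ell\ge1$, a finite field $\F$, and a set $Z\subset\F$ of size $k$. Start from the $k$--regular tree, whose vertices and edges we call \emph{core}, and attach $\ell$ leaves to each core vertex by \emph{pendant} edges. The vertex mark tells whether a vertex is core. The root is a core vertex with probability $1/(\ell+1)$, and a uniform leaf of a core vertex otherwise.

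Independently at each core vertex $v$, do the following. Assign the elements of $Z$, as \emph{ports}, to the core edges at $v$ by a uniform bijection. Assign ports $1,\dots,\ell$, distinct from those in $Z$, to the pendant edges. Draw independent uniform affine functions $a_{v,1},\dots,a_{v,\ell}:\F\to\F$, called \emph{shares}, and put $a_v:=\sum_ia_{v,i}$.

The $i$th pendant edge at $v$ has the \emph{value} $a_{v,i}$. A core edge $uv$ with port $z$ at $u$ and port $z'$ at $v$ has the value $a_u(z)+a_v(z')$. The mark of an edge towards an endpoint consists of its value and of its port there, if any. This defines $\mu\in\mU$, with bounded degrees. Per vertex, there are $\frac{k}{2(\ell+1)}$ core edges and $\frac\ell{\ell+1}$ pendant edges. Put
\[
\gamma:=\frac{\log|\F|}{\ell+1}.
\]

We check that $\mu=\ugwt_2(\mu_2)$. Condition on $[T]_{j+1}$ with $j\ge1$, and let $u$ be a core vertex at depth $j+1$. Its parent $v$ is core, and all the shares of $v$ are visible. All that is known about the shares of $u$ is $a_u(z)$, where $z$ is the port of $uv$ at $u$, and this can be read from the edges at $v$. The next layer is thus independent over such $u$. In it, the shares of $u$ are uniform subject to this one constraint, and the new ports and the new core values are uniform. This is the required Markov property. By (F2), $R(\mu)<\infty$.

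Erasing the values leaves the \emph{skeleton}. Its law $\mu_\sk$ is of the form $\ugwt_1(P)$ with $P$ finitely supported, and up to the names of the ports it does not depend on $\F$. So $R(\mu_\sk)$ is finite and depends only on $k$ and $\ell$.

Because of the ports, a rooted skeleton has no nontrivial automorphism. A finite rooted piece of the tree is therefore the same thing as a skeleton with a vector of values. Given the skeleton of the whole tree, this vector is uniform on a linear subspace that depends only on the skeleton of the piece.

\subsection{Lower Bound on the Deficit}

Take $L:=L_{1,1}$, which on these trees and their skeletons reports the truncation at depth one. We compare $W_\mu(L)$ with $W_{\mu_\sk}(L)$ by the chain rule.

The branch $(X_v,LB_v)$ consists of all the edges at $v$, and their values are independent and uniform. If the root is a leaf, there is one branch. If the root is core, the branches partition the edges of $[T]_2$. The values in $[T]_2$ are uniform subject to exactly $k$ independent linear relations, which express the values of the core edges at the root through the visible shares. Hence $V_\mu(1,L)=V_{\mu_\sk}(1,L)+\gamma k$.

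Likewise, the values in $(X,LA,LB)$ satisfy one relation if the edge is core and none if it is pendant, while those in $(X,LA)$ and in $(X,LB)$ satisfy none. Hence $\frac d2I_\mu(L,L)=\frac d2I_{\mu_\sk}(L,L)+\gamma k/2$. By \eqref{eq:tower} and Corollary~\ref{cor:ascent}, $W_{\mu_\sk}(L)\ge0$. So Proposition~\ref{prop:var} gives
\begin{equation}
\label{eq:R-large}
R(\mu)\ge W_\mu(L)\ge\gamma k/2.
\end{equation}

\subsection{Upper Bound on the Area}

Fix $p$ and $h$, and put $A':=[\perc_pA]_h$ and $B':=[\perc_pB]_h$. Given the skeletons, the values in $A'$ and those in $B'$ are independent, because they involve disjoint sets of shares. Consider the relative entropy in the definition of $\Phi_\mu(p)$, with both trees truncated at depth $h$. By the chain rule, it equals the same quantity for $\mu_\sk$ plus
\begin{equation}
\label{eq:extra}
I\big(\text{value of }X\,;\ \text{values in }A'\text{ and }B'\bigm|\text{skeletons}\big).
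\end{equation}

For a pendant edge, the conditional information in \eqref{eq:extra} is at most $2\log|\F|$. It vanishes unless the other $\ell-1$ pendant edges at its core endpoint are all present, since a missing share masks it. This event has probability at most $p^{\ell-1}$.

For a core edge, the conditional information is at most $\log|\F|$. Working up from the bottom of $A'$, call a core vertex \emph{solved} if all its $\ell$ pendant edges are in $A'$, or if it has at least two solved children in $A'$. We claim that, if $u$ is not solved and $z\in Z$ is not the port of an edge from $u$ to a child in $A'$, then $a_u(z)$ is independent of the values below $u$.

We prove the claim by induction. Let $v$ be an unsolved core child of $u$. The value of $uv$ contains a summand $a_v(z')$, which is uniform and independent of the values below $v$. So the values on this whole branch are independent of all the shares outside the subtree of $v$. The visible shares of $u$ are independent of $a_u$, since one is missing. There is at most one solved child, and its branch depends on the shares of $u$ only through $a_u(z_1)$ for one $z_1\ne z$. As $a_u(z)$ and $a_u(z_1)$ are independent, the claim follows.

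Consequently, a core edge contributes nothing to \eqref{eq:extra} unless the root of $A'$ is solved. Let $x_h$ be the probability of this event, given that the edge is core. Then $x_0=0$ and $x_{h+1}\le p^\ell+k^2x_h^2/2$. If $p^\ell\le1/(2k^2)$, induction gives $x_h\le1/k^2$ for all $h$. Letting $h\to\infty$, we obtain
\[
\Phi_\mu(p)\le\Phi_{\mu_\sk}(p)+\gamma\Big(2\ell p^{\ell-1}+\frac1{2k}+\frac k2\,\mathbf 1\Big\{p^\ell>\frac1{2k^2}\Big\}\Big).
\]
Given $k$, fix $\ell$ so large that $k\big(1-(2k^2)^{-1/\ell}\big)\le1$. By \eqref{eq:lower}, $\int_0^1\Phi_{\mu_\sk}\le R(\mu_\sk)$. Hence $\int_0^1\Phi_\mu\le R(\mu_\sk)+3\gamma$. Now take $\F$ so large that $\gamma\ge R(\mu_\sk)$. With \eqref{eq:R-large}, this gives
\[
\int_0^1\Phi_\mu(p)\,dp\le4\gamma\le\frac8k\,R(\mu).
\]
Choosing $k\ge8/\epsilon$ proves Proposition~\ref{prop:example}.\qed

\appendix

\section{Proofs of Lemmas~\ref{lem:thin} and \ref{lem:refine}}
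\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Write $K^\star T=(\theta,\eta)$ and $\lambda:=\lambda_K$, and discard the points $z$ with $\lambda(z)=0$. Give the atoms of $\eta$ independent uniform arrival times in $[0,1]$, and let $\eta_t$ consist of those that have arrived by time $t$. The law $P_t$ of $(\theta,\eta_t)$ is that of $K^\star_tT$. Let $f_t$ be its density with respect to $Q\otimes\Po(t\lambda)$.

By the splitting property of the Poisson law, $f_t(\theta,\omega)=\E f_1(\theta,\omega+\zeta)$ with $\zeta\sim\Po((1-t)\lambda)$. This is $e^{-(1-t)d}$ times a power series in $1-t$, which converges for $0<t\le1$. Differentiating termwise gives, wherever $f_t(\theta,\omega)>0$,
\[
\partial_t\log f_t(\theta,\omega)=d-\sum_z\lambda(z)\,r_t(\theta,\omega,z),\qquad r_t(\theta,\omega,z):=\frac{f_t(\theta,\omega+\delta_z)}{f_t(\theta,\omega)}.
\]
Also, $f_t(\theta,0)\to1$ as $t\downarrow0$. Therefore, almost surely,
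\begin{equation}
\label{eq:path}
\log f_p(\theta,\eta_p)=\sum_{(t,z):\,t\le p}\log r_t(\theta,\eta_{t-},z)+\int_0^p\Big(d-\sum_z\lambda(z)r_t(\theta,\eta_t,z)\Big)dt,
\end{equation}
where the first sum runs over the arrivals. For $0<t<1$, put
\[
\Gamma_t(\theta,\omega,z):=\frac{\omega(z)+1}t\,P_t(\theta,\omega+\delta_z)=P_t(\theta,\omega)\,\lambda(z)\,r_t(\theta,\omega,z).
\]
By the first expression, $\Gamma_t$ is $d$ times the law of $(K^\star_tA,(X,KB))$. In particular, it has mass $d$, so the integral in \eqref{eq:path} has mean zero. Conditioning on the arrival time of each atom shows that the sum in \eqref{eq:path} has mean $\int_0^p\sum\Gamma_t\log r_t\,dt$. Its negative part is integrable, since $r\log r\ge-1/e$. Finally,
\[
\sum\Gamma_t\log r_t=d\,D\big(\law(K^\star_tA,X,KB)\,\big\|\,P_t\otimes\law(X,KB)\big)=d\,\big(I(K^\star_t,K)+C(K^\star_t)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
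Let $K'$ also report a sample of $K$ generated from its own output. By data processing in both directions, this changes none of the quantities in the lemma. Here we use that applying a kernel to each atom maps Poisson laws to Poisson laws. So we may assume that $Z:=(X,KB)$ is a function of $Z':=(X,K'B)$. Then $\Delta(J)=I(JA;Z'\mid Z)$, which is monotone in $J$.

Let $N$ be the number of retained neighbors of the root, and put $\theta:=\tau(o)$. List the atoms of $(K')^\star_pT$ in uniformly random order as $Z'_1,\dots,Z'_N$, with images $Z_1,\dots,Z_N$. Random ordering does not change relative entropies. Under the reference law, the listed atoms are independent copies of $Z'$, given their number. Let $\kappa(\cdot\mid z)$ be the law of $Z'$ given $Z=z$. The chain rule gives
\[
V(p,K')=V(p,K)+\E\sum_{i=1}^ND\Big(\law\big(Z_i'\mid\theta,N,Z_1,\dots,Z_N,Z'_1,\dots,Z'_{i-1}\big)\,\Big\|\,\kappa(\cdot\mid Z_i)\Big).
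\]
By convexity, the expectation does not increase if we drop all the $Z'_j$ from the conditioning. It does not decrease if we condition on all the $Z_j'$ with $j\ne i$.

After either change, the $N$ terms have the same mean given $N$, by exchangeability. The expectation is then $dp$ times the mean of the first term under the law biased by $N$. Under that law, the pair $\big(Z_1',(\theta,\sum_{j\ge2}\delta_{Z_j'})\big)$ is distributed as $(Z',(K')^\star_pA)$, and the order of the other atoms carries no information. The two changes thus give $dp\,\Delta(K^\star_p)$ and $dp\,\Delta((K')^\star_p)$. The latter is at most $dp\,\Delta(\id)$.
\end{proof}

\section{Neighborhood Entropies for Heavy--tailed Degrees}
\label{app:heavy}

We justify the remark in Section~\ref{sec:bc}. Lemma~15 of \cite{DA}, quoted there from \cite[Lemma~5.4]{BC}, asserts that $H(P)<\infty$ and $\sum_xp_x\ell_x\log\ell_x<\infty$ imply $-\sum_xp_x\ell_x\log p_x<\infty$. For a counterexample, take disjoint sets $S_k$ of size $2^k$, for $k\ge1$. On $S_k$, let $\ell_x=k$ and let $p_x$ be proportional to $k^{-3}2^{-k}$. The first two sums converge, while the third is at least a positive multiple of $\sum_k1/k$.

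The consequence drawn in \cite[Corollary~1]{DA} fails as well. Let $\mu$ be the unmarked $\ugwt_1$ whose degree law is proportional to $k^{-5/2}$ on $k\ge1$. Then $\E[\deg(o)\log\deg(o)]<\infty$, and the offspring law $\hat p(j)$ of a non--root vertex is proportional to $(j+1)^{-3/2}$. Suppose that the root has one neighbor and that this neighbor has $N\ge1$ children. Then $[T]_3$ encodes the multiset of $N$ independent samples from $\hat p$.

Condition on the number of samples in each pair $\{2i,2i+1\}$. The splits within the pairs are independent binomial variables, with success probabilities in $[1/2,3/4]$. So each occupied pair contributes at least a fixed positive entropy. Each pair with $i\le N^{2/3}$ is occupied with probability bounded below. The multiset therefore has entropy at least a positive multiple of $N^{2/3}$. Since $\sum_N\hat p(N)N^{2/3}=\infty$, we get $H(\mu_3)=\infty$, and $J_3(\mu_3)$ is undefined. Proposition~\ref{prop:var} still applies to this $\mu$.

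\begin{thebibliography}{99}

\bibitem{ACGP} E.~Abbe, E.~Cornacchia, Y.~Gu and Y.~Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. arXiv:2101.12601.

\bibitem{AL} D.~Aldous and R.~Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.} 12, 2007.

\bibitem{ABBN} S.~Artstein, K.~Ball, F.~Barthe and A.~Naor. Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.} 17, 2004.

\bibitem{AKB} A.~Ashikhmin, G.~Kramer and S.~ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inform. Theory} 50, 2004.

\bibitem{AP} T.~Austin and M.~Podder. Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees. arXiv:1705.03589.

\bibitem{BBS} \'A.~Backhausz, C.~Bordenave and B.~Szegedy. Typicality and entropy of processes on infinite trees. arXiv:2102.02653.

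\bibitem{BCG} P.~Biane, M.~Capitaine and A.~Guionnet. Large deviation bounds for matrix Brownian motion. \emph{Invent. Math.} 152, 2003.

\bibitem{BC} C.~Bordenave and P.~Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related Fields} 163, 2015.

\bibitem{Bowen} L.~Bowen. A measure-conjugacy invariant for free group actions. \emph{Ann. of Math.} 171, 2010.

\bibitem{CLR} J.~Chalupa, P.~L.~Leath and G.~R.~Reich. Bootstrap percolation on a Bethe lattice. \emph{J. Phys. C} 12, 1979.

\bibitem{CRY} I-H.~Chen, K.~Ramanan and S.~Yasodharan. Large deviation principles for neighborhood empirical measures of stochastic block models with Polish marks. arXiv:2612.45313.

\bibitem{DA} P.~Delgosha and V.~Anantharam. A notion of entropy for stochastic processes on marked rooted graphs. arXiv:1908.00964, version of August 2019.

\bibitem{KYMP} S.~Kumar, A.~J.~Young, N.~Macris and H.~D.~Pfister. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. \emph{IEEE Trans. Inform. Theory} 60, 2014.

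\bibitem{MMU} C.~M\'easson, A.~Montanari and R.~Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory} 54, 2008.

\bibitem{RY} K.~Ramanan and S.~Yasodharan. On the large deviation rate function for marked sparse random graphs. arXiv:2312.16103.

\bibitem{Shl} D.~Shlyakhtenko. A free analogue of Shannon's problem on monotonicity of entropy. \emph{Adv. Math.} 208, 2007.

\bibitem{Voi} D.~Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory V. \emph{Invent. Math.} 132, 1998.

\bibitem{Wu} L.~Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118, 2000.

\bibitem{Yu} Y.~Yu. Monotonic convergence in an information-theoretic law of small numbers. \emph{IEEE Trans. Inform. Theory} 55, 2009. arXiv:0810.5203.

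\end{thebibliography}

\end{document}
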